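# A Short Proof that the Sliced Wasserstein Mechanism is Differentially Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a dataset on random unit vectors and adding Gaussian noise makes the Sliced Wasserstein Distance differentially private. Rakotomamonjy and Ralaivola (2021) derived this from the beta law of a squared projection, Bernstein's inequality and Rényi differential privacy. We give a short, self-contained proof that needs none of the three. It rests on one observation: consecutive even moments of a random projection have a ratio bounded by an affine function of the order, so the binomial series bounds the moment generating function. We recover the original guarantee for all parameter values, even when the directions are published. The proof also lowers a constant $2/3$ in the sensitivity bound to less than $2/d$, where $d$ is the dimension.

## 1. Introduction

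Generative modeling and domain adaptation often access sensitive records only through a distance between distributions. Rakotomamonjy and Ralaivola (2021), hereafter RR, showed how to compute one such distance privately, by perturbing the random projections on which the Sliced Wasserstein Distance (SWD) is built. Their privacy guarantee determines how much noise is needed, so it is useful to have a proof that can be checked in full on one page.

The difficulty is to bound a sum of squared projections while keeping its exact variance. RR identify the law of each term and call on Bernstein's inequality. We instead compare each term, moment by moment, with the gamma variable of the same mean and variance. The comparison takes one line, and it leaves an explicit function to which Markov's inequality applies.

This note makes three contributions: i) we prove the main result of RR from the divergence theorem, the binomial series, Markov's inequality and the Gaussian tail bound; ii) the proof covers the release of the directions, whose omission was criticized by Greenewald et al. (2024); iii) with no additional step, it yields a smaller sensitivity bound, close in RR's image experiments to their non-rigorous normal approximation.

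**Outline.** Section 2 recalls the statement to be proved, and Section 3 establishes it. Section 4 compares the argument with earlier ones, and Section 5 evaluates the bounds. The appendix contains the proofs of the two lemmas.

## 2. Problem Statement and Background

### 2.1. Random Direction Projections with Gaussian Noise

A dataset is a matrix $\mathbf X\in\mathbb R^{n\times d}$. Let $\mathbf U\in\mathbb R^{d\times k}$ have independent columns, uniform on the sphere $\mathbb S^{d-1}$. Let $\mathbf V\in\mathbb R^{n\times k}$ be independent of $\mathbf U$, with independent $\mathcal N(0,\sigma^2)$ entries and $\sigma>0$. We study
$$\mathcal M(\mathbf X)=\mathbf{XU}+\mathbf V\qquad\text{and}\qquad\widetilde{\mathcal M}(\mathbf X)=(\mathbf U,\mathbf{XU}+\mathbf V).$$
Set
$$w(k,\delta)=\frac kd+\frac2d\sqrt{k\,\frac{d-1}{d+2}\ln\frac1\delta}+\frac23\ln\frac1\delta .$$
The main result of RR, their Proposition 2, states that for $\alpha>1$ and $\delta\le1/2$ the mechanism $\mathcal M$ is
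$$\left(\frac{\alpha\,w(k,\delta/2)}{2\sigma^2}+\frac{\ln(2/\delta)}{\alpha-1},\ \delta\right)\text{-differentially private.}\tag{1}$$
Probabilities are taken over both $\mathbf U$ and $\mathbf V$. The case $\delta=0$ is vacuous, so we assume $\delta>0$.

### 2.2. Differential Privacy (DP)

**Definition 1.** As in RR, two datasets $\mathbf X,\mathbf X'$ are *neighbors* if they differ in a single row, by a vector $\mathbf z$ with $\|\mathbf z\|_2\le1$. A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if, for all neighbors and all measurable sets $\mathcal O$,
$$\mathbb P[\mathcal A(\mathbf X)\in\mathcal O]\le e^\varepsilon\,\mathbb P[\mathcal A(\mathbf X')\in\mathcal O]+\delta .$$

**Remark 1.** Suppose $\mathcal A(\mathbf X)$ and $\mathcal A(\mathbf X')$ have positive densities $p$ and $p'$ with respect to a common measure. The *privacy loss* $L$ is the value of $\ln(p/p')$ at $\mathcal A(\mathbf X)$. To obtain the inequality above, it suffices to show $\mathbb P[L>\varepsilon]\le\delta$. Indeed, the part of $\mathcal O$ where $p\le e^\varepsilon p'$ contributes at most $e^\varepsilon\mathbb P[\mathcal A(\mathbf X')\in\mathcal O]$, and the rest at most $\mathbb P[L>\varepsilon]$.

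## 3. Privacy of the Smoothed Sliced Wasserstein Distance

### 3.1. Sensitivity of the Projections

Fix neighbors $\mathbf X,\mathbf X'$ with row difference $\mathbf z$, and write $\mathbf u_j$ for the columns of $\mathbf U$. Define
$$H=\|(\mathbf X-\mathbf X')\mathbf U\|_F^2=\sum_{j=1}^k(\mathbf z^\top\mathbf u_j)^2,\qquad\theta=\frac{2(d-1)}{d(d+2)} .$$

**Lemma 1.** *If $d\ge2$ and $0\le\lambda<1/\theta$, then $\mathbb E\,e^{\lambda H}\le(1-\theta\lambda)^{-k/(d\theta)}$.*

*Proof.* Given in Appendix A.1. ∎

The idea is that the moments $m_r=\mathbb E(\mathbf z^\top\mathbf u_1)^{2r}$ satisfy $m_{r+1}\le(1/d+r\theta)\,m_r$. The gamma law with mean $1/d$ and scale $\theta$ satisfies the same recursion with equality. For a unit vector $\mathbf z$, equality also holds for $m_r$ at $r=0$ and $r=1$, so neither the mean nor the variance is lost.

**Lemma 2.** *For $\delta\in(0,1)$, we have $\mathbb P[H>\bar w(k,\delta)]\le\delta$, where*
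$$\bar w(k,\delta)=\frac kd+\sqrt{\frac{2k\theta}{d}\ln\frac1\delta}+\theta\ln\frac1\delta .$$

*Proof.* Given in Appendix A.2. ∎

The first two terms of $\bar w$ equal those of $w$. Moreover $\theta\le2/3$, because $3(d-1)\le d(d+2)$. Hence $\bar w\le w$.

### 3.2. The Privacy Guarantee

**Proposition 1.** *For all $n,d,k\ge1$, $\sigma>0$, $\alpha>1$ and $\delta\in(0,1)$, the mechanism $\widetilde{\mathcal M}$ is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=\frac{\alpha\,\bar w(k,\delta/2)}{2\sigma^2}+\frac{\ln(2/\delta)}{\alpha-1}.$$
*In particular, (1) holds.*

*Proof.* Write $\bar w=\bar w(k,\delta/2)$, $t=\ln(2/\delta)$ and $\mathbf D=(\mathbf X-\mathbf X')\mathbf U$. Take densities with respect to the product of the law of $\mathbf U$ and Lebesgue measure. The privacy loss is
$$L=\frac{\|\mathbf V+\mathbf D\|_F^2-\|\mathbf V\|_F^2}{2\sigma^2}=\frac H{2\sigma^2}+\frac{\langle\mathbf V,\mathbf D\rangle}{\sigma^2}.$$
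Given $\mathbf U$, the inner product has law $\mathcal N(0,\sigma^2H)$. It therefore exceeds $\sigma\sqrt{2Ht}$ with probability at most $e^{-t}=\delta/2$. By Lemma 2, $H>\bar w$ also has probability at most $\delta/2$. Outside these two events,
$$L\le\frac{\bar w}{2\sigma^2}+\frac{\sqrt{2\bar wt}}{\sigma}\le\frac{\bar w}{2\sigma^2}+\frac{(\alpha-1)\bar w}{2\sigma^2}+\frac t{\alpha-1}=\varepsilon,$$
where the second step is $2\sqrt{ab}\le a+b$. By Remark 1, $\widetilde{\mathcal M}$ is $(\varepsilon,\delta)$-DP. Restricting to events that ignore the first component, and using $\bar w\le w$, gives (1). ∎

The private SWD of RR averages one-dimensional transport costs between the columns of $\mathcal M(\mathbf X)$ and noisy projections of public data on the same directions. It depends on $\mathbf X$ only through $\widetilde{\mathcal M}(\mathbf X)$, so it inherits the guarantee. Like (1), this concerns one release. We do not address the accounting of repeated minibatch releases.

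### 3.3. Metric Properties

RR also show that the population version of their quantity is a distance. This is independent of the privacy result, and we recall their argument for completeness.

For $q\ge1$ and probability measures $\mu,\nu$ with finite $q$-th moments, let $\mu_{\mathbf u},\nu_{\mathbf u}$ be their projections on $\mathbf u$, convolved with $\mathcal N(0,\sigma^2)$. The smoothed SWD is the $L^q(\mathbb S^{d-1})$ norm of $\mathbf u\mapsto W_q(\mu_{\mathbf u},\nu_{\mathbf u})$, where $W_q$ is the Wasserstein distance. Symmetry and the triangle inequality follow from those of $W_q$ and Minkowski's inequality. The norm is zero when $\mu=\nu$.

Conversely, if the norm vanishes, the characteristic functions satisfy $\hat\mu(s\mathbf u)e^{-\sigma^2s^2/2}=\hat\nu(s\mathbf u)e^{-\sigma^2s^2/2}$ for almost every $\mathbf u$ and all real $s$. By continuity $\hat\mu=\hat\nu$, so $\mu=\nu$.

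## 4. Related Works

### 4.1. Privacy Analyses of Noisy Projections

The only earlier proof of (1) that we know is RR's, and we keep its division into a sensitivity bound and a noise analysis. For the first part, RR express a squared projection as a ratio of gamma variables, identify its beta law, take the mean and variance of that law, apply Bernstein's inequality and invert it. Here one moment recursion replaces the distributional computations and the general concentration inequality.

For the second part, RR use the Rényi guarantee of the Gaussian mechanism and its conversion to DP (Mironov, 2017). We bound the privacy loss directly, which is the textbook treatment of the Gaussian mechanism (Dwork and Roth, 2014, Appendix A). The Rényi order $\alpha$ then survives only as a free parameter in $2\sqrt{ab}\le a+b$.

Greenewald et al. (2024) pointed out that $\mathbf U$ must be treated as part of the output. They prove a guarantee for a different mechanism, in which $\mathbf U$ has Gaussian entries, by computing the Rényi divergence between jointly Gaussian outputs. Their bound has a different form and requires $\alpha(\alpha-1)<d\sigma^2$. Proposition 1 shows that, for RR's own mechanism, (1) remains valid when $\mathbf U$ is disclosed.

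### 4.2. Concentration of Random Projections

Comparing the moments of a projection with Gaussian moments is a familiar step in proofs of the Johnson–Lindenstrauss lemma (Achlioptas, 2003). Here it would replace $\theta$ by $2/d$ and lose the factor $(d-1)/(d+2)$ under the square root. That loss grows like $\sqrt k$, so this route does not recover $w$ for all $k$.

The closest method is that of Elder (2016). He bounds ratios of raw beta moments by an affine function of the order and compares power series term by term. His target is a sub-Gaussian bound, which does not retain the exact variance. We apply the same idea with a gamma target.

Gamma-type bounds for beta variables, with the exact variance and a scale of order $1/d$ in our setting, are due to Skorski (2023); see also Henzi and Dümbgen (2023). Skorski's proof uses a second-order recursion for central moments and a differential inequality. We therefore claim no novelty for the existence of such bounds, only for the short derivation and the resulting proof of (1).

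Computing spherical moments by the divergence theorem is classical (Baker, 1997), as is the form of the gamma deviation bound in Lemma 2 (Laurent and Massart, 2000).

## 5. Numerical Illustration

RR also consider a central limit approximation to the $(1-\delta)$-quantile of $H$, namely $k/d+\Phi^{-1}(1-\delta)\sqrt{k\theta/d}$, where $\Phi$ is the standard normal distribution function. They note that it is not rigorous, and it is not part of the statement proved here. The table evaluates the three formulas at parameters from their experiments.

| Task | $d$ | $k$ | $\delta$ | $w$ (RR) | $\bar w$ (Lemma 2) | Normal approximation |
|---|---|---|---|---|---|---|
| Digit adaptation | 784 | 200 | $10^{-5}$ | 8.053 | 0.407 | 0.364 |
| MNIST generation | 784 | 1000 | $10^{-5}$ | 9.224 | 1.578 | 1.518 |
| CelebA generation | 8192 | 2000 | $10^{-6}$ | 9.495 | 0.288 | 0.281 |

In these three cases the proved bound $\bar w$ is within 12% of the approximation.

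## 6. Conclusion

The privacy of the sliced Wasserstein mechanism follows from one inequality between consecutive moments on the sphere and two elementary tail estimates. This gives RR's guarantee in full, with the directions made public and a smaller sensitivity bound.

## A. Appendix

### A.1. Proof of Lemma 1

Let $m_r=\mathbb E(\mathbf z^\top\mathbf u_1)^{2r}$ for integers $r\ge0$, so that $m_0=1$. Apply the divergence theorem on the unit ball to the field $\mathbf x\mapsto(\mathbf z^\top\mathbf x)^{2r+1}\mathbf z$. Its outward flux is $|\mathbb S^{d-1}|\,m_{r+1}$. Its divergence is $(2r+1)\|\mathbf z\|_2^2(\mathbf z^\top\mathbf x)^{2r}$, and in polar coordinates $(\mathbf z^\top\mathbf x)^{2r}$ integrates over the ball to $|\mathbb S^{d-1}|\,m_r/(2r+d)$. Since $\|\mathbf z\|_2\le1$,
$$m_{r+1}\le\frac{2r+1}{2r+d}\,m_r=\left(\frac1d+r\,\frac{2(d-1)}{d(d+2r)}\right)m_r\le\left(\frac1d+r\theta\right)m_r .$$
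The last step is an equality for $r=0$, and uses $d+2r\ge d+2$ otherwise. By induction and the binomial series,
$$\mathbb E\,e^{\lambda(\mathbf z^\top\mathbf u_1)^2}=\sum_{r\ge0}\frac{\lambda^r}{r!}\,m_r\le\sum_{r\ge0}\frac{\lambda^r}{r!}\prod_{i=0}^{r-1}\left(\frac1d+i\theta\right)=(1-\theta\lambda)^{-1/(d\theta)} .$$
The $k$ columns are independent, so raising this to the power $k$ gives the claim. ∎

### A.2. Proof of Lemma 2

Write $\bar w=\bar w(k,\delta)$. If $d=1$, then $H\le k=\bar w$ always. Otherwise put $\kappa=k/d$ and $x=\sqrt{2\theta\ln(1/\delta)/\kappa}$, so that
$$\bar w=\kappa\,(1+x+x^2/2)\le\kappa e^x .$$
Choose $\lambda\in(0,1/\theta)$ with $1-\theta\lambda=\kappa/\bar w$. Markov's inequality and Lemma 1 give
$$\mathbb P[H>\bar w]\le e^{-\lambda\bar w}(1-\theta\lambda)^{-\kappa/\theta}=e^{-(\bar w-\kappa)/\theta}\left(\frac{\bar w}{\kappa}\right)^{\kappa/\theta}\le e^{-\frac\kappa\theta\left(x+\frac{x^2}2\right)}\,e^{\frac\kappa\theta x}=e^{-\frac{\kappa x^2}{2\theta}}=\delta .\qquad∎$$
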